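# How Much Conditioning Is Lost in Making Matrices Optimally Sparse

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hoffman and McCormick showed that a matrix satisfying a non-degeneracy assumption, the matching property, can be made optimally sparse by row operations in polynomial time. We ask what this must do to the condition number $\kappa$. Under the same assumption, a matrix with $m$ rows and $\kappa\le 14$ may have only optimally sparse forms of condition number $2^{\Omega(m)}$.

We then let each row of optimal length $t$ have $f(t)\ge t$ non-zeros, where $f$ is non-decreasing. Let $w$ be the largest optimal row length, and let $L$ count the terms of $1,\ f(1)+1,\ f(f(1)+1)+1,\dots$ that do not exceed $w$. For a matrix with $n$ columns, a polynomial algorithm meets this allowance with condition number at most $(5n^3\kappa)^L$. For every $f$ and $w$, the exponent of $\kappa$ cannot be reduced below $L-7$, whatever polynomial in $n$ multiplies it. If $n$ and $\kappa$ are at most $M$, and each row may exceed its optimal length by a fixed factor $R>1$, the best attainable condition number is $M^{\Theta(\log M)}$ in the worst case.

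## 1. Introduction

Replacing a system $Ax=b$ by a sparser equivalent system $\overline Ax=\overline b$, with $\overline A=TA$, saves storage and arithmetic. The two systems have the same solutions, but not the same approximate solutions: if $T$ is ill-conditioned, a small residual in one says little about the residual in the other. Write $\kappa(A)$ for the ratio of the largest to the smallest singular value of $A$, and call the number of non-zeros in a vector its **length**.

Hoffman and McCormick (1982) minimised the number of non-zeros in $\overline A$ under their matching property (MP), which we recall in Section 2. Their solution is optimal row by row. They compute numbers $w_1,\dots,w_m$ such that row $i$ of any equivalent matrix, suitably ordered, has length at least $w_i$, and they attain all these bounds at once.

An **allowance** is a non-decreasing function $f$ from the positive integers to themselves with $f(t)\ge t$. For non-singular $T$, we call $\overline A=TA$ an **$f$-sparse form** of $A$ if its rows can be ordered so that row $i$ has length at most $f(w_i)$. Our subject is the Conditioned Sparsity Problem (CSP):

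> Given $A$ and $f$, find an $f$-sparse form of $A$ with small condition number. How small a condition number can be guaranteed?

The answer is governed by the sequence

$$t_1=1,\qquad t_{l+1}=f(t_l)+1,\qquad\text{and by}\qquad L_f(w)=\max\{l\mid t_l\le w\}. \tag{1}$$

Consider matrices with (MP) and $\max_i w_i\le w$, and disregard factors that are polynomial in the number of columns for fixed $w$. We prove that in the worst case $\kappa(A)$ is raised to a power between $L_f(w)-7$ and $L_f(w)$. Some values are as follows.

| allowance $f(t)$ | $L_f(w)$ |
|---|---|
| $t$ (optimal sparsity) | $w$ |
| $t+k$ | $\lceil w/(k+1)\rceil$ |
| $2t$ | $\lfloor\log_2(w+1)\rfloor$ |
| $\lfloor Rt\rfloor$, with $R>1$ fixed | $\log w/\log R+O(1)$ |

The matching algorithm was developed further by McCormick (1990) and Chang and McCormick (1992). For sparse null bases see Coleman and Pothen (1987) and Gilbert and Heath (1987), and for hardness without (MP) see Gottlieb and Neylon (2016). Brualdi, Friedland and Pothen (1995) and Aliabadi (2026) study when sparse vectors of a generic row space are independent, and (CSP) is a quantitative relative of that question.

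The closest positive result we know is the choice of basis in Knuth (1985), which settles the completely dense case and is a subroutine below. Grcar (2012) bounds condition numbers when sparsity is gained by adding variables. Shah and Urschel (2026) prove lower bounds on entry growth under particular pivoting rules, also for sparse matrices, whereas our lower bounds concern every $T$ that meets the allowance. We know of no earlier worst-case bounds for (CSP) with general sparsity patterns.

Section 2 collects the facts about row lengths and gives the exponential example. Section 3 presents the algorithm, and Section 4 shows that its exponent is best possible up to an additive constant. Section 5 discusses its use, and Section 6 lists what remains open.

## 2. Row Lengths and Condition Numbers

Throughout, $A$ is a real $m\times n$ matrix of rank $m$. Norms are Euclidean or spectral, and $\sigma_k$ denotes the $k$th largest singular value. If $\overline A=TA$, then $T=\overline AA^+$ and $T^{-1}=A\overline A^+$, where $+$ denotes the pseudoinverse. Hence

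$$\kappa(T)\le\kappa(A)\,\kappa(\overline A). \tag{2}$$

Without some assumption on $A$, the sparsest equivalent matrix can be arbitrarily ill-conditioned. Consider

$$A=\begin{pmatrix}1&1&1&1&0\\0&0&\epsilon&\epsilon&1\end{pmatrix},\qquad \overline A=\begin{pmatrix}-\epsilon&-\epsilon&0&0&1\\0&0&\epsilon&\epsilon&1\end{pmatrix}.$$

Up to the order and scaling of rows, $\overline A$ is the only equivalent matrix with at most six non-zeros. As $\epsilon\to0$ its rows become parallel, while $\kappa(A)\to2$. The cause is a singular submatrix that the pattern does not reveal, and Hoffman and McCormick's assumption excludes this.

**Matching Property (MP):** The rank of every submatrix equals the largest number of its non-zeros that lie in distinct rows and distinct columns.

For a given pattern, (MP) only asks that finitely many non-zero polynomials should not vanish. So the rational matrices with (MP) are dense among the matrices with that pattern.

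Let $a_i$ be row $i$ of $A$, let $S_i$ be its support, and put $N(U)=\bigcup_{i\in U}S_i$. A combination $\lambda A$ **uses** row $i$ if $\lambda_i\ne0$. The next theorem is a form of Theorem 2 of Hoffman and McCormick (1982). We supply a proof because their report omits it.

**Theorem 1.** Under (MP), a combination that uses exactly the rows in $U\ne\emptyset$ has length at least $|N(U)|-|U|+1$.

*Proof.* Otherwise the combination vanishes on some $|U|$ columns of $N(U)$. Among these columns choose a minimal non-empty set $Z$ whose non-zeros meet at most $|Z|$ rows of $U$, and call those rows $U'$. By minimality $|U'|=|Z|$ and Hall's condition holds, so $A_{U'Z}$ is non-singular by (MP). But $\lambda_{U'}A_{U'Z}=0$, a contradiction. □

For any $A$ of full row rank, define

$$w_i=\min\{|N(U)|-|U|+1\mid i\in U\},\qquad w(A)=\max_i w_i. \tag{3}$$

Hoffman and McCormick find a smallest minimiser $U_i$ by bipartite matching. (Our $U_i$ contains $i$, and theirs does not.) Since $U_i$ competes in (3) for each of its members,

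$$w_k\le w_i\quad\text{for all }k\in U_i. \tag{4}$$

The rows of a non-singular $T$ can be ordered to make its diagonal non-zero. Under (MP), Theorem 1 then shows that row $i$ of $TA$ has length at least $w_i$. These bounds can be attained together, so the optimally sparse forms are exactly the $f$-sparse forms for $f(t)=t$. There may be many of them, and all may be ill-conditioned.

**Theorem 2.** For each $h\ge1$ there is a $(2h+1)\times(3h+5)$ matrix $A$ with (MP) and $\kappa(A)\le14$, all of whose optimally sparse forms have condition number at least $2^{h-6}$. (The proof is in the Appendix.) □

Both of our lower bounds use the following consequence of Theorem 1. Suppose that $A$ has (MP) and that $m$ of its columns, the **main** columns, form a non-singular matrix. Call the others **price** columns. Every $N(U)$ contains at least $|U|$ main columns, and so:

**(P)** If a combination has length at most $t$, the rows it uses meet at most $t-1$ price columns in all.

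## 3. The Layered Algorithm

Given a finite family spanning a vector space, call a basis chosen from it **dominant** if all coordinates of all members of the family are at most $2$ in absolute value.

**Theorem 3.** (Knuth (1985)) A dominant basis exists, and for rational data one can be found in polynomial time.

*Proof.* If a coordinate exceeds $2$ in absolute value, the corresponding exchange more than doubles the absolute determinant of the basis. There are finitely many bases, and for rational data their determinants have polynomial bit length. □

Apply this to the coordinate functionals on a subspace $Y\subseteq\mathbb R^n$, and take the dual basis. We get a set $G$ of $\dim Y$ coordinates and a basis $\{e_j\mid j\in G\}$ of $Y$. Each $e_j$ is $1$ at $j$, is $0$ on the rest of $G$, and has all entries in $[-2,2]$. We call this a **reduced basis** of $Y$.

A **layering** is a partition $I_1,\dots,I_L$ of the rows, with empty parts allowed, such that $U_i\subseteq I_1\cup\dots\cup I_l$ whenever $i\in I_l$. Let $V_l$ be the span of the rows in the first $l$ layers, with $V_0=0$. We generate several short candidates for each row, and then choose among all the candidates of a layer together. This is the **Layered Algorithm (LA)**:

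> Given $A$ and a layering $I_1,\dots,I_L$.
>
> 1. For each row $i$, let $Y_i$ be the space of combinations of the rows in $U_i$ that vanish outside $S_i$. Find a reduced basis $\{e_{ij}\mid j\in G_i\}$ of $Y_i$.
> 2. For each $l$, choose from $\{e_{ij}\mid i\in I_l,\ j\in G_i\}$ vectors whose images form a dominant basis of $V_l/V_{l-1}$.
> 3. Output the matrix $\overline A$ whose rows are the chosen vectors.

Step 2 is possible because, for $i\in I_l$, we have $a_i\in Y_i\subseteq V_l$ and

$$a_i=\sum_{j\in G_i}a_{ij}e_{ij}. \tag{5}$$

It chooses $|I_l|$ vectors in layer $l$, and together they form a basis of the row space. All spaces involved are defined directly from $A$, so (LA) takes polynomial time on rational input.

**Theorem 4.** Each $e_{ij}$ has length at most $w_i$, and $\kappa(\overline A)\le(5n^3\kappa(A))^L$.

*Proof.* The space $Y_i$ is cut out of a space of dimension $|U_i|$ by $|N(U_i)|-|S_i|$ equations. Hence $|G_i|\ge|S_i|+1-w_i$. As $G_i\subseteq S_i$, the length of $e_{ij}$ is at most $|S_i|-|G_i|+1\le w_i$.

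Scale $A$ so that $\|A\|=1$, and put $\kappa=\kappa(A)$. Every candidate has norm at most $\rho=2\sqrt n$. Express a unit vector of $V_l$ in the rows of $\overline A$, and let $\gamma_l$ be the largest possible sum of the absolute coefficients. Put $\gamma_0=0$.

A unit vector $v\in V_l$ equals $\lambda A$ with $\|\lambda\|\le\kappa$. By (5), it is congruent modulo $V_{l-1}$ to a combination of candidates of layer $l$ with absolute coefficient sum

$$\sum_{i\in I_l}|\lambda_i|\sum_{j\in G_i}|a_{ij}|\le m\kappa .$$

By dominance, it is congruent to a combination of the chosen vectors of layer $l$ with absolute coefficient sum at most $q=2m^2\kappa$. The remainder lies in $V_{l-1}$ and has norm at most $1+q\rho$. Thus $\gamma_l\le q+(1+q\rho)\gamma_{l-1}$, that is,

$$1+\rho\gamma_l\le(1+q\rho)(1+\rho\gamma_{l-1}).$$

Finally $\|\overline A\|\le\rho\sqrt m$ and $1/\sigma_m(\overline A)\le\gamma_L$, so

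$$\kappa(\overline A)\le\sqrt m\,(1+q\rho)^L\le\sqrt n\,(5n^{5/2}\kappa)^L\le(5n^3\kappa)^L.\qquad\square$$

It remains to choose the layering. Let $D$ be Hoffman and McCormick's directed graph on the rows, with an edge $(k,i)$ for each $k\in U_i\setminus\{i\}$. Its **height** $H$ is the largest number of strong components met by a directed path.

**Theorem 5.** Let $A$ have full row rank. With suitable layerings, (LA) finds:

(a) for any allowance $f$, an $f$-sparse form with $\kappa(\overline A)\le(5n^3\kappa(A))^{L}$, where $L=L_f(w(A))$;

(b) a form in which row $i$ has length at most $w_i$ and $\kappa(\overline A)\le(5n^3\kappa(A))^H$;

(c) a form in which every row has length at most $w(A)$ and $\kappa(\overline A)\le5n^3\kappa(A)$.

*Proof.* For (a), take $I_l=\{i\mid t_l\le w_i<t_{l+1}\}$, which is a layering by (4). A vector chosen in layer $l$ has length at most $t_{l+1}-1=f(t_l)$, and this is at most $f(w_i)$ for every $i\in I_l$.

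For (b), put row $i$ in layer $l$ if $l$ is the largest number of strong components met by a path ending at $i$. Then $V_l/V_{l-1}$ is the direct sum of the spans of the components in layer $l$, and the image of $e_{ij}$ lies in the summand containing $a_i$. So each component contributes as many chosen vectors as it has rows. By (4), $w_i$ is constant on a component.

For (c), use a single layer. □

## 4. A Lower Bound for Every Transform

We now construct matrices that lose a factor of about $\kappa(A)$ in nearly every layer. Fix an allowance $f$, an integer $w$ with $L=L_f(w)\ge8$, and a number $K\ge2$. Put $h=L-5$, and $s_l=t_{l+4}$ for $1\le l\le h+1$. Since $t_4\ge4$,

$$f(4)\le s_1-1,\qquad f(s_l)=s_{l+1}-1\ \ (l\le h),\qquad s_{h+1}\le w,\qquad h+1\le w. \tag{6}$$

Let $r=\lceil C_0w^5\log_2K\rceil$, where $C_0$ is a large absolute constant, and let $d=w^2r$.

The matrix has $h$ stages. Each stage evaluates a random linear map twice, once by long rows and once by chains of short rows, and the two evaluations differ by $1/K$ times a new vector of variables. Subtracting the chains from the long rows would shorten them harmlessly. The price columns will prevent any row from doing all of this subtraction.

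We write rows as linear forms, with a variable for each column. The price variables are $p_1,\dots,p_{s_{h+1}-1}$. The main variables include vectors $u^0,\dots,u^h\in\mathbb R^d$, and there are $d$ **input rows** $u^0_1,\dots,u^0_d$.

Stage $l$, for $1\le l\le h$, has the set of **colours** $\mathcal C_l=\{s_l,\dots,s_{l+1}-1\}$. Each colour $c$ has a $d\times d$ matrix $\beta^c$, to be chosen later. List the pairs in $\mathcal C_l\times\{1,\dots,d\}$ as $(c(k),j(k))$ for $k=1,\dots,F$, where $F=d|\mathcal C_l|$. For each $i\le d$ introduce main variables $y^l_{i0},\dots,y^l_{i,F-1}$, and use the abbreviations

$$y^l_{iF}=u^l_i/K,\qquad \pi^l_{ik}=\beta^{c(k)}_{i,j(k)}\,u^{l-1}_{j(k)} .$$

The rows of stage $l$ are

$$\begin{aligned}
g^l_{ik}&=y^l_{i,k-1}-y^l_{ik}+\pi^l_{ik}+p_{c(k)}\qquad(1\le k\le F),\\
a^l_i&=y^l_{i0}+\sum_{k=1}^F\pi^l_{ik}+p_1+\dots+p_{s_l-1}.
\end{aligned} \tag{7}$$

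We call $g^l_{ik}$ a **gate** of colour $c(k)$, and $a^l_i$ a **sum row**. Let $A$ be the resulting matrix and $B$ its main part, which is square. We have $n\le3d^2w$. With the price variables set to zero,

$$u^l_i=K\Big(a^l_i-\sum_kg^l_{ik}\Big),\qquad y^l_{ik}=a^l_i-\sum_{k'\le k}g^l_{ik'}-\sum_{k'>k}\pi^l_{ik'},$$

so $B$ is non-singular.

Suppose that all entries of the $\beta^c$ are at most $d$ in absolute value. Then the entries of $A$ are bounded by $wd$. Distinct $u^{l-1}_j$ are expressed by disjoint sets of rows, so the entries of $B^{-1}$ are bounded by $wdK$. With $\alpha=nwd$, this gives

$$\|A\|\le\alpha,\qquad\kappa(A)\le\alpha^2K. \tag{8}$$

Inputs and gates have length at most $4$, so their values in (3) are at most $4$. For $a^l_i$, let $U$ consist of that row, the inputs, and all rows of earlier stages. Then $N(U)$ has $|U|$ main columns and $s_l-1$ price columns, so the value of $a^l_i$ in (3) is at most $s_l$. In particular $w(A)\le w$.

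Index the rows and columns of $T$ by the rows of $A$. A row of $T$ is **short** if its index is an input or a gate, and is of **stage $l$** if its index is some $a^l_i$. Call a non-singular $T$ **admissible for $B$** if:

(i) short rows use no sum row, and rows of stage $l$ use no sum row of a later stage;

(ii) each row of stage $l$ **misses** some colour $c\in\mathcal C_l$, meaning that it uses no gate of that colour;

(iii) $\lambda B$ has length at most $w$ for each row $\lambda$ of $T$ that is not short.

By (i), $T$ is block triangular. Hence for each $l$ its $d\times d$ diagonal block on the sum rows of stage $l$ is non-singular.

**Theorem 6.** Let $A'$ have (MP) and the same pattern as $A$, and let $B'$ be its main part. If $TA'$ is $f$-sparse, with its rows ordered accordingly, then $T$ is admissible for $B'$.

*Proof.* By (6) and (P), the rows used by a short row of $T$ meet at most $s_1-2$ price columns. Those used by a row of stage $l$ meet at most $s_{l+1}-2$. A sum row of stage $l'$ meets $s_{l'}-1$ price columns, which proves (i).

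Since the diagonal blocks are non-singular, a row of stage $l$ uses some $a^l_i$. This accounts for $p_1,\dots,p_{s_l-1}$, so at least one $p_c$ with $c\in\mathcal C_l$ is not met. That proves (ii), and (iii) follows from $f(s_l)\le w$. □

We shall test $T$ on vectors that satisfy all the gates. For $u=(u^0,\dots,u^h)$, let $x(u)$ be the vector of main variables obtained by setting

$$y^l_{ik}=u^l_i/K-\sum_{k'>k}\pi^l_{ik'} .$$

Then $Bx(u)$ equals $u^0$ on the inputs, $0$ on the gates, and $u^l/K$ on the sum rows of stage $l$.

Let $\lambda$ be a row of stage $l$ of an admissible $T$, missing colour $c$. Put $v=\lambda B$, and let $\mu\in\mathbb R^d$ be the part of $\lambda$ on the sum rows of stage $l$. Write $u^{<l}=(u^0,\dots,u^{l-1},0,\dots,0)$. By (i),

$$v\,x(u)=\mu u^l/K+v\,x(u^{<l}).$$

In $x(u^{<l})$ the term $\pi^l_{ik}$ occurs, with a minus sign, exactly in $y^l_{i0},\dots,y^l_{i,k-1}$. By (7), the sum of the entries of $v$ on these variables telescopes to $\mu_i$ plus the coefficient of $g^l_{ik}$ in $\lambda$. When $c(k)=c$, this sum is just $\mu_i$.

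Two things follow. First, $\mu$ has length at most $w$, by (iii). Second, if $x^c$ denotes $x$ computed with $\beta^c$ replaced by zero, then

$$v\,x(u)=\mu\big(u^l/K-\beta^cu^{l-1}\big)+v\,x^c(u^{<l}). \tag{9}$$

The right side of (9) is specified by a colour and two short vectors, however dense $\lambda$ may be. There are so few such specifications that we can fix one before choosing the $\beta^c$. The idea is that of Valiant's (1977) counting argument for rigid matrices, applied here to singular values.

A **scheme** assigns to each stage $l$ a list of $d$ triples $(c,\mu,v)$ such that:

- $c\in\mathcal C_l$;
- $\mu\in[-1,1]^d$ and $v\in[-1,1]^m$ each have length at most $w$;
- the $d$ vectors $\mu$ of the stage are independent.

No relation between $\mu$ and $v$ is required, so the set of schemes does not depend on the $\beta^c$. The **equations** of a scheme say that the right side of (9) vanishes for every triple. They determine $u^l=X_lu^0$ stage by stage. Here $X_0=I$, and $X_l$ depends only on the scheme and the matrices $\beta^c$ of the first $l$ stages.

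From now on let all entries of all the $\beta^c$ be independent standard normal variables. We need an estimate of a familiar type (compare Szarek (1991)) that allows arbitrary means.

**Theorem 7.** Let $W$ be a $k\times k$ matrix of independent normal variables with variance $1$ and arbitrary means, and let $1\le r\le k$. Then $\sigma_{k-r+1}(W)\le1/(4\sqrt k)$ with probability at most $2^{k-r^2}$.

*Proof.* If the event occurs, there is an $r$-dimensional space of row vectors $y$ with $\|yW\|\le\|y\|/(4\sqrt k)$. Take a reduced basis of it, with coordinate set $G$. Its members have norm at most $2\sqrt k$. Hence each row of $W$ in $G$ lies within $1/2$ of the span of the rows outside $G$.

Now fix $G$, condition on the rows outside it, and choose $r$ orthonormal vectors perpendicular to them. Their $r^2$ inner products with the rows in $G$ are independent normal variables of variance $1$. Each lies in $[-1/2,1/2]$ with probability less than $1/2$. There are at most $2^k$ choices of $G$. □

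Put $\eta=1/(4\sqrt d)$.

**Theorem 8.** For a fixed scheme, $\|X_h\|\ge(\eta K)^h$ except with probability at most $h2^{d-r^2}$.

*Proof.* Let $k_l=(h+1-l)r$, so that $k_l\le d/w$ by (6). We show inductively that $\sigma_{k_l}(X_l)\ge(\eta K)^l$, with failure probability at most $2^{d-r^2}$ at each step. The claim holds for $l=0$.

Put $k=k_{l-1}$. Some colour $c$, depending only on the scheme, occurs in at least $d/w\ge k$ triples of stage $l$. Let $P$ be a fixed $k\times d$ matrix with orthonormal rows in the span of their vectors $\mu$. Combining their equations gives

$$PX_l/K=P\beta^cX_{l-1}+E,$$

where neither $X_{l-1}$ nor $E$ depends on $\beta^c$.

Condition on all the random matrices except $\beta^c$, and suppose that the claim holds for $l-1$. By the singular value decomposition, there is a $d\times k$ matrix $Q$ with $\|Q\|\le(\eta K)^{-(l-1)}$ such that $X_{l-1}Q$ has orthonormal columns. Then $P\beta^cX_{l-1}Q$ has independent standard normal entries, so Theorem 7 applies to $PX_lQ/K$. Except with probability at most $2^{k-r^2}$,

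$$\sigma_{k-r}(X_l)\ge\sigma_{k-r+1}(PX_lQ)/\|Q\|\ge(\eta K)^l.\qquad\square$$

The failure probability is small enough to cover a fine net of schemes.

**Theorem 9.** The $\beta^c$ can be chosen, with entries at most $d$ in absolute value, so that every $T$ admissible for $B$ satisfies

$$\kappa(T)\ge\Gamma:=\eta^hK^{h-1}/\sqrt n .$$

*Proof.* Let $\tau=K^{-h}/(4\alpha w^2d^2)$, and divide $[-1,1]$ into at most $3/\tau$ intervals of width at most $\tau$. Classify schemes by recording, for each triple, its colour, sets of $w$ positions containing the supports of $\mu$ and of $v$, and the interval containing each entry in those positions. Choose one scheme from each non-empty class. The resulting net $\mathcal N$ satisfies

$$|\mathcal N|\le\big(w(3n/\tau)^{2w}\big)^{dh},\qquad\text{so}\qquad\log_2|\mathcal N|=O\big(w^4r(w\log_2K+\log_2r)\big).$$

We have $w^5\log_2K\le r/C_0$, $w^4\le r^{4/5}$ and $d\le r^{7/5}$. For large $C_0$, therefore, $|\mathcal N|\,h2^{d-r^2}<1/2$. The probability that some random entry exceeds $d$ in absolute value is at most $2wd^2e^{-d^2/2}<1/2$. Fix the $\beta^c$ so that the entry bound holds and the conclusion of Theorem 8 holds throughout $\mathcal N$.

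Let $T$ be admissible, scaled so that $\|T\|=1$. Take the triples $(c,\mu,v)$ of its rows, and divide each $\mu$ and $v$ by $\alpha$. By (8) this gives a scheme. The equations of its representative in $\mathcal N$ have a solution $u$ with

$$\|u^0\|=1,\qquad\xi:=\max_l\|u^l\|\ge(\eta K)^h .$$

We bound the entries of $TBx(u)$. The entries of $u^l/K-\beta^cu^{l-1}$ and of $x^c(u^{<l})$ are at most $2wd^2\xi$ in absolute value. A triple of the scheme differs from its representative in at most $2w$ entries, each by at most $\tau$. By (9), a row of $T$ of stage $l$ therefore gives

$$|v\,x(u)|\le\alpha\cdot2w\tau\cdot2wd^2\xi=K^{-h}\xi .$$

A short row uses only inputs and gates, so it gives a value of modulus at most $\|u^0\|=1$. Both bounds are at most $(\eta K)^{-h}\xi$. Hence

$$\|TBx(u)\|\le\sqrt n\,(\eta K)^{-h}\xi,\qquad\text{whereas}\qquad\|Bx(u)\|\ge\xi/K .$$

Thus $\|T^{-1}\|\ge\Gamma$. □

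A small perturbation now supplies (MP).

**Theorem 10.** There is an absolute constant $C$ with the following property. Let $f$ be an allowance, let $w\ge1$ and $K\ge2$, and put $L=L_f(w)$ and $\Delta=(w\log_2K)^C$. Then some rational matrix $A'$ of full row rank has (MP), at most $\Delta$ columns, $w(A')\le w$ and $\kappa(A')\le\Delta K$, and every $f$-sparse form $\overline A$ of it satisfies

$$\kappa(\overline A)\ge K^{L-7}/\Delta^{L}.$$

*Proof.* If $L\le7$, take the matrix $(1)$. Otherwise take $A$ as in Theorem 9. We claim that if $A'$ has (MP), has the pattern of $A$, and is close enough to $A$, then every $f$-sparse $TA'$ has $\kappa(T)\ge\Gamma/2$.

If not, there are such matrices $A_\nu\to A$ and $f$-sparse forms $T_\nu A_\nu$ with $\|T_\nu\|=1$ and $\|T_\nu^{-1}\|\le\Gamma/2$. By Theorem 6, $T_\nu$ is admissible for the main part of $A_\nu$. A subsequence converges to a non-singular $T$ with $\kappa(T)\le\Gamma/2$. Conditions (i)–(iii) are closed, so $T$ is admissible for $B$. This contradicts Theorem 9.

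Choose such an $A'$ that is rational and, by (8), has $\kappa(A')\le2\alpha^2K$. By (2),

$$\kappa(\overline A)\ge\frac{\Gamma}{4\alpha^2K}=\frac{K^{h-2}}{(4\sqrt d)^h\cdot4\alpha^2\sqrt n}.$$

Now $h-2=L-7$. For a suitable $C$, each of $n$, $4\sqrt d$ and $4\alpha^2\sqrt n$ is at most $\Delta$. □

Together, Theorems 5 and 10 answer our question.

**Theorem 11.** Consider matrices of full row rank with (MP).

(a) Fix $f$ and $w$. Say that $e\ge0$ is *attainable* if there is a polynomial $q$ such that every $A$ with $w(A)\le w$ has an $f$-sparse form with $\kappa(\overline A)\le q(n)\kappa(A)^e$. Then $L_f(w)$ is attainable, and no $e<L_f(w)-7$ is.

(b) For no allowance $f$ do all $A$ have $f$-sparse forms with condition number bounded by a single polynomial in $n$ and $\kappa(A)$.

(c) Fix $R>1$ and let $f(t)=\lfloor Rt\rfloor$. Over all $A$ with $n\le M$ and $\kappa(A)\le M$, the worst case of the best condition number of an $f$-sparse form is $M^{\Theta(\log M)}$.

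*Proof.* The upper bounds are Theorem 5(a). For the lower bound in (a), let $K\to\infty$ in Theorem 10, noting that $\Delta$ grows only as a power of $\log K$.

For (b) and (c), take $K=w^{4C}$. For large $w$ we have $\Delta\le w^{2C}$. Theorem 10 then gives a matrix with at most $w^{2C}$ columns and condition number at most $w^{6C}$, all of whose $f$-sparse forms satisfy

$$\kappa(\overline A)\ge w^{2C(L_f(w)-14)}.$$

By (1), $L_f(w)\to\infty$ for every allowance, which proves (b). For (c), take $w=\lfloor M^{1/(6C)}\rfloor$. Since $Rt_l<t_{l+1}\le Rt_l+1$, we have $L_f(w)=\log w/\log R+O(1)$. □

## 5. Practicalities

Section 3 never uses (MP). On any matrix of full row rank, (LA) meets the lengths $f(w_i)$ computed from the pattern, with the same bound on the condition number. It does not try to exploit accidental cancellation, and the example in Section 2 shows that doing so can be arbitrarily costly. Also, the support of each output row lies inside the support of an input row. Two variables therefore share an equation of $\overline A$ only if they shared one of $A$.

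The allowance can be chosen after the $w_i$ are known. Permitting $\lfloor w(A)/k\rfloor$ extra non-zeros per row makes the exponent at most $k$. If only the longest row matters, Theorem 5(c) minimises its length under (MP) with exponent $1$. If the graph $D$ has small height, Theorem 5(b) gives optimal sparsity under (MP) with a small exponent. All these quantities come from the matchings, before any numerical work is done.

Row scaling cannot repair the bad examples, since it is already part of $T$. Column scaling does not change which $T$ meet an allowance, so our lower bounds on $\kappa(T)$ survive it. Those bounds measure how far the relative sizes of residuals can differ between the two systems.

Our bounds concern the exact output matrix. We have not analysed rounding errors inside (LA) or tested it on practical problems.

## 6. Further Questions and Conclusion

For row-by-row allowances under (MP), we have determined the exponent of $\kappa(A)$ to within an additive constant. Optimal sparsity can force exponential ill-conditioning, and a fixed factor of slack in each row reduces the worst case to quasi-polynomial.

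Three questions remain. First, suppose that only the total number of non-zeros must be within a factor $R>1$ of the optimum. Theorem 5 still applies, but Theorem 10 does not, because a few rows may now be very long. Can a polynomial bound be reached in that setting? Second, is the factor $n^{O(L)}$ necessary when $\kappa(A)$ is bounded, or is there a bound of the form $n^{O(1)}(2\kappa(A))^{O(L)}$? Third, our lower bounds choose the pattern as well as the entries. Can the exponent that belongs to one given pattern be computed by matching methods?

## Appendix.

*Proof.* (of Theorem 2) The main variables are $u_0,\dots,u_h$ and $z_1,\dots,z_h$, and the price variables are $p_1,\dots,p_{h+4}$. Let $\delta>0$ be small and put $\delta_t=\delta^{h+1-t}$. The rows are $g_0=u_0$ and, for $1\le t\le h$,

$$g_t=z_t+u_{t-1}-\tfrac12u_t+\delta_tp_{t+4},\qquad a_t=z_t+u_{t-1}+\delta_t(p_1+\dots+p_{t+3}).$$

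Multiply each non-zero by a factor within $\delta$ of $1$ so that (MP) holds, and call the result $A$. Constants in $O(\delta)$ below depend only on $h$.

As $\delta\to0$, $A$ tends to a matrix $(B,0)$ in which $u_t=2(a_t-g_t)$ and $z_t=a_t-u_{t-1}$. The absolute row and column sums of $B^{-1}$ are thus at most $5$. Those of $B$ are at most $5/2$ and $3$ respectively. So $\kappa(B)\le5\sqrt{15/2}<14$, and $\kappa(A)\le14$ for small $\delta$.

The value of $g_t$ in (3) is at most $4$. The set $U=\{g_0,\dots,g_{t-1},a_1,\dots,a_t\}$ shows that the value of $a_t$ is at most $t+4$. Let $TA$ be optimally sparse, with its rows ordered accordingly and $\|T\|=1$. Suppose that $\|T^{-1}\|\le2^{h-2}$.

By (P), the rows replacing the $g_t$ use no $a_s$, and the row $\overline a_t$ replacing $a_t$ uses no $a_s$ with $s>t$. Hence $T$ is block triangular, and the coefficient $\theta_t$ of $a_t$ in $\overline a_t$ is an eigenvalue of $T$. In particular $|\theta_t|\ge2^{2-h}$. Since $\overline a_t$ uses $a_t$, property (P) also shows that it uses no $g_s$ with $s\ge t$.

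The entries of $\overline a_t$ in columns $p_1,\dots,p_{t+3}$ are therefore $\delta_t(\theta_t+O(\delta))$, which is non-zero for small $\delta$. Its entry in column $z_t$ is also non-zero. These account for all $t+4$ permitted non-zeros, so $\overline a_t$ vanishes in every column $u_s$.

Let $x$ have $u_t=2^t$ for all $t$, and all other variables zero. Then $\overline a_t(x)=0$ and $g_t(x)=O(\delta)$ for $t\ge1$, while $g_0(x)=1+O(\delta)$. Thus $\|TAx\|\le1+O(\delta)$. But $\|Ax\|\ge a_h(x)=2^{h-1}+O(\delta)$, which contradicts $\|T^{-1}\|\le2^{h-2}$ for small $\delta$. So $\kappa(T)>2^{h-2}$, and (2) gives $\kappa(TA)>2^{h-2}/14>2^{h-6}$. □
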